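\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\En}{\mathcal E}
\newcommand{\UACV}{{\rm UACV}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\AIC}{{\rm AIC}}

\title{Exact continuous approximations of ordered categorical data\\ and their error distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf ABSTRACT.}
Ordered categorical responses are often fitted as if they were continuous, the fitted density being then integrated over the categories and assessed by cross entropy. We ask when this costs nothing. For which error densities does the continuous estimate of the regression coefficients maximize the likelihood of the threshold model, for every sample and every design, known offsets included? We answer for responses with any number of components, the error density being fixed, positive, continuously differentiable and vanishing at infinity. The approximation is exact on a set of categories if and only if these are bounded, have a constant width in each component and are scored at their midpoints, and the error components are independent with a common density $f_\alpha$, up to location and in units of the width. There is one density $f_\alpha$ for each $0<\alpha<1$, and rounding raises it to the power $\alpha$. The variances of these densities fill the interval $(1/48,\infty)$, and their limiting shapes are uniform and Gaussian. Under exactness, the crossvalidation criterion of the threshold model is an affine function of the naive continuous one. Floor and ceiling categories and correlated errors rule out exactness, and no density remains exact after a change of scale.

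\section{Introduction}

Threshold models are the natural models for ordered categorical data, but scores with many levels are commonly analyzed as continuous (Proust-Lima et al., 2011). Commenges et al.\ (2012, section 3.6) brought the two approaches into one framework. The continuous likelihood serves as the estimating function. The mass of the fitted density is then gathered on the categories, and the resulting discrete likelihood serves as the assessment function. Their universal approximate crossvalidation criterion (UACV) allows these two functions to differ. They argued that the gradients of the two losses nearly agree when the density varies little within a category, which supports a simpler criterion called $\AIC_d$.

Earlier work on grouping is also concerned with approximate agreement. Sheppard's corrections adjust moments, and Lindley (1950) adjusted the maximum likelihood estimator computed from class midpoints, to second order in the class width. Heitjan (1989) and Schneeweiss et al.\ (2010) review this literature. Whether the discrepancy can vanish altogether does not seem to have been asked.

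We consider that question for regression coefficients. The same fixed error density $f$ is used for fitting and for gathering, and we call the approximation \emph{exact} if the continuous fit maximizes the discrete likelihood for all samples and all designs with offsets. Among positive $C^1$ densities vanishing at infinity, we find all the exact cases, in every dimension. They are products of a single one-dimensional density $f_\alpha$, which solves
\begin{equation}\label{temper}
\int_{x-1/2}^{x+1/2} f_\alpha(t)\,dt=\frac{f_\alpha(x)^\alpha}{Z_\alpha},\qquad Z_\alpha=\int f_\alpha^\alpha,\qquad 0<\alpha<1 .
\end{equation}
Thus exactness is possible, and even with coarse categories: a variance can be attained if and only if it exceeds $1/48$ of the squared width. On the other hand, exactness forces equal widths, midpoint scores and independent errors.

The proof borrows from two subjects. The reduction to (\ref{temper}) is in the line of Gauss's characterization of the normal law; that powers of a density share their location estimators is explained in Duerinckx et al.\ (2014). Equations like (\ref{temper}) also describe travelling waves in lattices. Their doubly exponential tails appear in English and Pego (2005), and a Gaussian limit in James and Pelinovsky (2014). Variational existence is classical (Pearson, 1999; Kalachev and Sadov, 2018). Herrmann and Matthies (2020) conjectured uniqueness of unimodal solutions on the line and proved it for piecewise linear nonlinearities. Here the equation on the line is only a tool. We need to know all positive solutions on $\R^m$ that vanish at infinity, with no assumption on their shape, and we show that they factorize. For this we apply the sliding method of Berestycki and Nirenberg (1991) to logarithmic derivatives. A related comparison of translates through a log-concave kernel is used by Lu (2026) for the Hardy--Littlewood--Sobolev system.

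Section 2 derives the characterization, and section 3 applies it to UACV and to the usual models. Section 4 gives the possible variances and the limiting forms of $f_\alpha$. Section 5 concludes.

\section{The exact continuous approximations}

\subsection{The estimating and assessment losses}
Observation $i$ consists of a response $Y_i$ with $m$ ordered categorical components, an $m\times p$ matrix of covariates $X_i$ and a known offset $o_i\in\R^m$. Each possible response $y$ has a \emph{score} $s_y\in\R^m$ and a \emph{cell} $I_y\neq\R^m$, which is a product of $m$ nonempty open intervals, bounded or not. In the threshold model, $Y_i=y$ when $o_i+X_i\beta+\varepsilon_i\in I_y$. The continuous approximation is $s_{Y_i}=o_i+X_i\beta+\varepsilon_i$. In both, the $\varepsilon_i$ are independent with a given density $f$, and we assume throughout:
\begin{center}
(A)\quad $f$ is positive and continuously differentiable on $\R^m$, and tends to $0$ at infinity.
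\end{center}
Put
$$\bar f_y(r)=\int_{r+I_y-s_y}f,\qquad V=-\log f,\qquad \bar V_y=-\log\bar f_y,\qquad r_i(\beta)=s_{Y_i}-o_i-X_i\beta .$$
The estimating loss is $\phi_i(\beta)=V\{r_i(\beta)\}$. The assessment loss is $\psi_i(\beta)=\bar V_{Y_i}\{r_i(\beta)\}$, which is minus the loglikelihood of observation $i$ in the threshold model. Their sample means are $\Phi$ and $\Psi$.

Let $\Y$ be a nonempty set of responses. The approximation is \emph{exact on} $\Y$ if, for every finite sample with responses in $\Y$ and arbitrary covariates and offsets, every minimizer of $\Phi$ minimizes $\Psi$.

\subsection{Reduction to a convolution equation}\label{reduction}
Suppose that the approximation is exact on $\Y$. We first show that the gradients of the two losses are proportional. Only samples with $p=1$ are needed. Let $e_1,\ldots,e_m$ be the coordinate vectors.

Let $z$ be a maximizer of $f$ with the largest first coordinate. Take two observations with residuals $z+\beta e_1$ and $z-\beta e_1$, and call their total losses $\Phi_0$ and $\Psi_0$. The function $\Phi_0$ is even and $C^1$, tends to infinity with $|\beta|$, and has $0$ as its only minimizer. By exactness, $0$ minimizes $\Psi_0$.

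Take two further observations, with responses $y_l\in\Y$ and residuals $r_l+\lambda_l\beta e_{j_l}$ for $l=1,2$. Assume that $b_l=\partial_{j_l}\bar V_{y_l}(r_l)$ exists, and put $a_l=\partial_{j_l}V(r_l)$. Call their total losses $T$ and $\bar T$, so that $T'(0)=\lambda_1a_1+\lambda_2a_2$ and $\bar T'(0)=\lambda_1b_1+\lambda_2b_2$.

Suppose that $T'(0)>0$, and let $\beta_N$ minimize $N\Phi_0+T$, which is the total loss of a sample containing $N$ copies of the first pair. Since $T$ is bounded below, $\beta_N\to0$. Also $\beta_N\ne0$, because $\Phi_0'(0)=0$, and $T(\beta_N)\le T(0)$. Hence $\beta_N<0$ for large $N$. By exactness $\beta_N$ minimizes $N\Psi_0+\bar T$. As $\Psi_0(\beta_N)\ge\Psi_0(0)$, we get $\bar T(\beta_N)\le\bar T(0)$, and so $\bar T'(0)\ge0$. Changing the signs of the $\lambda_l$ covers the case $T'(0)<0$. Therefore
$$(\lambda_1a_1+\lambda_2a_2)(\lambda_1b_1+\lambda_2b_2)\ge0\quad\text{for all }\lambda_1,\lambda_2 .$$

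On each line parallel to an axis, $\bar V_y$ is locally absolutely continuous, by Fubini's theorem. We can thus fix $(y_1,r_1,j_1)$ with $a_1\ne0$. The inequality then gives $b_1=\alpha a_1$ with $\alpha\ge0$, and $b_2=\alpha a_2$ for every admissible $(y_2,r_2,j_2)$. So $\bar V_y-\alpha V$ is constant on all lines parallel to the axes, hence constant:
\begin{equation}\label{power}
\bar f_y=C_yf^\alpha\quad\text{for all }y\in\Y,\text{ with one exponent }\alpha .
\end{equation}

We next draw three consequences of (\ref{power}).

\emph{The cells are bounded.} Since $I_y\ne\R^m$, we have $\inf\bar f_y=0$, which excludes $\alpha=0$. So $\bar f_y$ tends to $0$ at infinity. If a side of $I_y$ were unbounded, $\bar f_y$ would be positive and nondecreasing along some half-line, which is impossible.

Fix $y$ and rescale the axes so that $I_y$ is a unit cube, with centre $s_y+a$. Let $A$ be the averaging operator
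$$Ah(x)=\int_{x+Q}h,\qquad Q=(-\tfrac12,\tfrac12)^m .$$
Then (\ref{power}) reads $Af(x+a)=Cf(x)^\alpha$.

\emph{The exponent is less than one.} Integration gives $C\int f^\alpha=1$. Evaluation at a maximizer of $f$ gives $CM^{\alpha-1}\le1$, where $M=\max f$. If $\alpha>1$, these contradict $\int f^\alpha<M^{\alpha-1}$. If $\alpha=1$, then $C=1$, and the Fourier transform of $f$ would vanish outside the origin, which is absurd.

\emph{The score is the centre of the cell.} From now on $k=1/\alpha>1$. A suitable multiple $h$ of $f^\alpha$ satisfies $h(x)=Ah^k(x+a)$. Since $A$ is symmetric,
$$\int h^{k+1}=\int h^k(x)\,Ah^k(x+a)\,dx=\int h(x-2a)\,h^k(x)\,dx .$$
This is a case of equality in H\"older's inequality, so $h(\cdot-2a)=h$ and $a=0$. We are left with the equation
\begin{equation}\label{single}
h=Ah^k\quad\text{on }\R^m .
\end{equation}

\subsection{A log-concave pair on the line}\label{existence}
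It is convenient to study the system
\begin{equation}\label{pair}
h_1=Ah_2^k,\qquad h_2=Ah_1^k .
\end{equation}
By a \emph{pair} we mean a solution made of positive continuous functions tending to $0$ at infinity. Its members are $C^1$ with bounded gradients. The number $M(t)=\max_i\sup_{|x|_\infty\ge t}h_i(x)$ satisfies $M(t+\frac12)\le M(t)^k$. Hence, for some $\epsilon>0$ and all large $t$,
\begin{equation}\label{decay}
M(t)\le\exp(-\epsilon k^{2t}).
\end{equation}

We construct one pair for $m=1$. Let $\mathcal C$ be the set of even log-concave densities on $\R$. Take $F\in\mathcal C$ and $x>0$ with $F(x)=F(0)e^{-t}$. Log-concavity gives $\frac12\ge xF(0)(1-e^{-t})/t\ge xF(0)/(1+t)$, so that
\begin{equation}\label{envelope}
F(x)\le F(0)\,e^{1-2F(0)|x|}.
\end{equation}
By Helly's theorem and dominated convergence, a sequence in $\mathcal C$ with $F(0)$ bounded away from $0$ and $\infty$ has a subsequence converging to an element of $\mathcal C$, almost everywhere and in each $L^r$ with $1\le r<\infty$. By (\ref{envelope}), at least half of the mass of $F$ lies in $|x|\le1/F(0)$. H\"older's inequality then gives $\|F\|_{1+\alpha}\ge\frac14F(0)^{1/(k+1)}$.

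Consider, on $\mathcal C\times\mathcal C$, the symmetric functional
$$J(F_1,F_2)=\frac{\int F_1\,AF_2}{\|F_1\|_{1+\alpha}\|F_2\|_{1+\alpha}} .$$
If $F_1(0)\le F_2(0)$, the numerator is at most $\min\{1,F_1(0)\}$. Consequently
$$J\le16\,F_1(0)^{(k-1)/(k+1)}\quad\text{and}\quad J\le16\,F_2(0)^{-1/(k+1)} .$$
A maximizing sequence therefore has a convergent subsequence, and the maximum is attained. Convolution preserves log-concavity (Pr\'ekopa, 1973), so a multiple of $(AF_2)^k$ belongs to $\mathcal C$. By the case of equality in H\"older's inequality, a maximizer has $F_1\propto(AF_2)^k$, and likewise $F_2\propto(AF_1)^k$.

Since $k^2\ne1$, suitable multiples $g_1$ of $AF_2$ and $g_2$ of $AF_1$ solve (\ref{pair}). They are even and log-concave. They are positive because $A$ enlarges supports by $\frac12$, and infinitely differentiable by iteration of (\ref{pair}).

The functions $u_i=-g_i'/g_i$ are odd and nondecreasing, and (\ref{decay}) shows that they are unbounded. For $x\ge\frac14$ we have $g_1(x+\frac14)\ge\frac14g_2(x)^k$, and the same with the indices exchanged. So $-\log g_i$ grows at most exponentially, and by convexity so does $u_i$. Thus
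\begin{equation}\label{growth}
u_i(x)\to\pm\infty\ \text{ as }x\to\pm\infty,\qquad |u_i(x)|\le Ce^{C|x|}.
\end{equation}

\subsection{Factorization of all solutions}\label{sliding}
We now compare an arbitrary pair on $\R^m$ with the translates of $(g_1,g_2)$, one coordinate at a time.

The comparison rests on an identity on the line. Let $F$ be positive, $C^1$ and log-concave, and let $G$ be $C^1$. Fix $x$, and for $|t-x|\le\frac12$ put
$$\lambda(t)=\frac{1}{AF(x)}\int_{x-1/2}^tF,\qquad
\kappa(x,t)=\frac{\lambda(t)F(x+\frac12)+\{1-\lambda(t)\}F(x-\frac12)}{F(t)} .$$
Integrating $\kappa F\,(G/F)'$ by parts gives
\begin{equation}\label{identity}
(AG)'(x)-\frac{(AF)'(x)}{AF(x)}AG(x)=\int_{x-1/2}^{x+1/2}\kappa(x,t)\Big\{G'(t)-\frac{F'(t)}{F(t)}G(t)\Big\}\,dt .
\end{equation}
As a function of $\lambda\in[0,1]$, $F$ has derivative $AF(x)\,F'/F$, which is nonincreasing. So $F$ lies above its chord, which means that
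$$0<\kappa\le1 .$$

Let $(h_1,h_2)$ be a pair on $\R^m$. For $s\in\R$ define
$$w_i^s(x)=\partial_1h_i(x)+u_i(x_1-s)\,h_i(x),\qquad i=1,2 .$$
These functions are continuous in $(s,x)$. For each $s$ they are bounded, by (\ref{decay}) and (\ref{growth}). Apply (\ref{identity}) in the first coordinate, with $F=g_2^k(\cdot-s)$ and with $G$ the average of $h_2^k$ over the last $m-1$ coordinates of $x+Q$. We obtain
\begin{equation}\label{linear}
w_1^s(x)=k\int_{x+Q}\kappa(x_1,t_1)\,h_2(t)^{k-1}\,w_2^s(t)\,dt .
\end{equation}
The same holds with the indices exchanged, and with another kernel taking values in $(0,1]$. Choose a compact cube $B$ outside which $kh_i^{k-1}\le\frac12$ for both $i$. Then (\ref{linear}) has two consequences.
\begin{itemize}
\item[(a)] If $w_1^s,w_2^s\le0$ on $B$, then $w_1^s,w_2^s\le0$ everywhere. Indeed, the finite number $W=\max_i\sup_x\max\{w_i^s(x),0\}$ satisfies $W\le W/2$.
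\item[(b)] If $w_1^s,w_2^s\le0$ everywhere and one of them vanishes at a point $x$, then both vanish identically. Indeed, the other one vanishes on $x+Q$, and the argument can be repeated.
\end{itemize}

Let $S$ be the closed set of those $s$ for which $w_1^s,w_2^s\le0$ everywhere. By (\ref{growth}) and (a), it contains all large $s$. By (\ref{growth}) it is bounded below, so it has a least element $s_1$. If both functions were negative on $B$ at $s=s_1$, they would remain so for slightly smaller $s$, and (a) would contradict the minimality of $s_1$. Hence (b) applies, and $w_1^{s_1}=w_2^{s_1}=0$. In other words, $h_i(x)/g_i(x_1-s_1)$ does not depend on $x_1$.

The other coordinates are treated in the same way, and we find $h_i(x)=C_i\prod_jg_i(x_j-s_j)$. Substitution in (\ref{pair}) gives $C_1=C_2^k$ and $C_2=C_1^k$, so $C_1=C_2=1$.

In particular, for $m=1$, the pair $(g_2,g_1)$ is a translate of $(g_1,g_2)$. Both functions being even and integrable, they are equal. Writing $g$ for their common value, we have proved the following.

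\begin{lemma}\label{factor}
For each $k>1$ there is a smooth, even, log-concave function $g>0$ on $\R$ with the following property. For every $m$, the positive continuous solutions of (\ref{single}) that tend to $0$ at infinity are exactly the functions $\prod_{j=1}^m g(x_j-s_j)$, $s\in\R^m$.
\end{lemma}

\subsection{The characterization}
Define $f_\alpha=g^k/\int g^k$, with $k=1/\alpha$. This density is smooth, even and log-concave, and its tails decrease doubly exponentially. Up to translation, it is the only density satisfying (A) and (\ref{temper}). We write $\sigma_\alpha^2$ for its variance.

Under exactness, section \ref{reduction} and Lemma \ref{factor} show, for each $y\in\Y$, that $f$ is a product of translates of $f_\alpha$ scaled by the side lengths $\delta_j$ of $I_y$. The $j$th marginal of $f$ then has variance $\delta_j^2\sigma_\alpha^2$. As $\alpha$ does not depend on $y$, neither does $\delta_j$. Conversely, for such a product and centred cells, (\ref{temper}) gives (\ref{power}) with a constant $C_y$ free of $y$. We thus obtain the main result.

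\begin{theorem}\label{main}
Let $m\ge1$ and let $f$ satisfy (A). The continuous approximation is exact on $\Y$ if and only if there are $\alpha\in(0,1)$, $\mu\in\R^m$ and $\delta_1,\ldots,\delta_m>0$ such that
$$I_y=s_y+\prod_{j=1}^m\Big(-\frac{\delta_j}2,\frac{\delta_j}2\Big)\ \text{ for all }y\in\Y,\qquad
f(x)=\prod_{j=1}^m\frac1{\delta_j}f_\alpha\Big(\frac{x_j-\mu_j}{\delta_j}\Big).$$
In that case, for all responses in $\Y$ and all $\beta$,
\begin{equation}\label{affine}
\psi_i(\beta)=\alpha\,\phi_i(\beta)+C,\qquad C=m\log Z_\alpha-\alpha\sum_j\log\delta_j .
\end{equation}
\end{theorem}

\section{Particular cases}

\subsection{UACV and $\AIC_d$ under exactness}
The criterion of Commenges et al.\ (2012) is
$$\UACV=\Psi(\hat\beta)+{\rm Trace}(H_\Phi^{-1}K),\qquad K=n^{-1}\sum_i\hat v_i\hat d_i^T .$$
Here $\hat\beta$ minimizes $\Phi$, $H_\Phi$ is the Hessian of $\Phi$ at $\hat\beta$, assumed invertible, $\hat v_i=\nabla\psi_i(\hat\beta)$ and $\hat d_i=\nabla\phi_i(\hat\beta)/(n-1)$. Under (\ref{affine}), the approximate agreement of the gradients becomes the identity $\hat v_i=\alpha(n-1)\hat d_i$.

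Let a subscript $c$ denote the naive criterion, in which $\phi$ is used for assessment as well as for estimation, and let $\CV$ be leave-one-out crossvalidation. Then, for every sample with responses in $\Y$,
$$\CV=\alpha\,\CV_c+C,\qquad \UACV=\alpha\,\UACV_c+C,\qquad \AIC_d=\Psi(\hat\beta)+\frac pn=\alpha\Big\{\Phi(\hat\beta)+\frac p{\alpha n}\Big\}+C .$$
The left-hand sides are also the criteria of the maximum likelihood estimator in the threshold model. So, for a given $\alpha$, naive crossvalidation ranks sets of covariates exactly as crossvalidation of the threshold model does. The naive AIC reproduces the discrete one once $p$ is replaced by $p/\alpha$. Similarly, naive likelihood ratio statistics must be multiplied by $\alpha$, and standard errors based on the Hessian must be divided by $\sqrt\alpha$.

\subsection{Asymptotic efficiency}
One might hope for more solutions by asking only for efficiency when the threshold model is true. Take unit cells centred on all the points of $\mathbb Z^m$, a scalar parameter with true value $0$, and a design with two equally likely values of $(o,X)$. Assume that, for all such designs with a nonzero first value of $X$, the two estimators have their usual influence functions
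$$X^T\nabla V(Y-o)/H_1\quad\text{and}\quad X^T\nabla\bar V_Y(Y-o)/H_2,\qquad H_1,H_2>0 .$$
The continuous estimator is efficient when these coincide. Every response has positive probability, so they must then coincide at both design points for all $y$. Fix the first point so that the left-hand function is not identically zero there; this fixes the ratio $\alpha=H_2/H_1$. Letting the second point vary gives $\nabla\bar V_y=\alpha\nabla V$, which is (\ref{power}). Under these conditions, efficiency for all designs therefore leads to the same densities as exactness.

\subsection{Extreme categories and transformations}
On a scale $\{0,\ldots,L\}$ the floor and ceiling cells are half-lines. By Theorem \ref{main}, no density satisfying (A) is exact on a set that contains one of them, however large $L$ is.

Latent process models use a monotone transformation $H$, with $s_l=H(l)$ and $I_l=(H(l-\frac12),H(l+\frac12))$ for the interior levels. For a fixed $H$, the Jacobian does not involve $\beta$, so the theorem applies. Exactness on $\{1,\ldots,L-1\}$ forces $H$ to agree with an affine function at $\frac12,1,\frac32,\ldots,L-\frac12$. This holds whatever error density satisfying (A) is combined with $H$.

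\subsection{Repeated measurements}
In a mixed model fitted by marginal likelihood, $f$ is the joint density of the random effects term plus the measurement errors of one subject. Theorem \ref{main} requires its components to be independent. Thus, under (A), exactness is excluded as soon as the random effects make two measurements dependent, whatever their distribution. Conditionally on the random effects, independent errors with density $f_\alpha$ still give (\ref{affine}). A penalized or hierarchical likelihood estimator of the threshold model is then obtained from the continuous loss by dividing the penalty by $\alpha$.

\subsection{A free scale parameter}
Theorem \ref{main} leaves open the possibility that a rescaled $f_\alpha$ is another $f_{\alpha'}$. We show that this does not happen. Suppose that a centred density $f$ on $\R$ is exact for two widths $\delta_1<\delta_2$, with exponents $\alpha_1$ and $\alpha_2$. It is even and log-concave, so $G(x)=-\log\int_x^\infty f$ is convex and increasing. Put $R=\log G'=G-V$.

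For $x\ge0$, convexity gives $G(x+\delta_j)-G(x)\ge G(\delta_j)-G(0)>0$. Hence $\int_x^{x+\delta_j}f$ is within constant factors of $e^{-G(x)}$, and (\ref{power}) yields
$$\alpha_jV(x+\delta_j/2)=G(x)+O(1),\qquad j=1,2 .$$
Let $\Delta=(\delta_2-\delta_1)/2$ and $\lambda=\alpha_1/\alpha_2$. It follows that $V$, then $G$, and then $R$ satisfy the recursion
$$U(x+\Delta)=\lambda U(x)+O(1)\quad\text{as }x\to\infty .$$
By (\ref{decay}), $V$ and $G$ grow at least exponentially, so $\lambda>1$ and $R\to\infty$. Started at a large $x_0$, the recursion gives $R(x_0+n\Delta)\ge\epsilon\lambda^n$ with $\epsilon>0$. It also gives $G(x)=O(\lambda^{x/\Delta})$. But $e^{R(x)}=G'(x)\le G(x+1)$, so $R(x)=O(x)$, a contradiction. Applying this to a marginal of $f$ gives the following.

\begin{proposition}
If $f$ satisfies (A) and the cells and scores are given, then $\sigma^{-m}f(\cdot/\sigma)$ is exact on $\Y$ for at most one $\sigma>0$.
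\end{proposition}

The role of a dispersion parameter is played by $\alpha$ instead. By (\ref{affine}), the profile likelihood of $\alpha$ in the threshold model can be computed exactly from continuous fits and the constant $Z_\alpha$.

\section{Variance and asymptotic form of the exact densities}

In this section $f=f_\alpha$, $\bar f=Af$ and $\rho=f/f(0)\le1$. Put $\omega(t)=f(t)f(t+\frac12)$, a function symmetric about $-\frac14$. Since $f\propto\bar f^k$, we have
$$(f\bar f)'(x)=(1+k)f(x)\bar f'(x)=(1+k)\{\omega(x)-\omega(x-\tfrac12)\}.$$
Integration gives the first integral
\begin{equation}\label{first}
f(x)\bar f(x)=(1+k)\int_{x-1/2}^x\omega .
\end{equation}

\emph{Bounds at the mode.} Let $b=\bar f(0)/f(0)=2\int_0^{1/2}\rho$. For $0\le x\le\frac12$, the symmetry of $\omega$ gives
$$\int_{x-1/2}^x\omega+\int_{-x}^{1/2-x}\omega\;>\;\int_{x-1/2}^0\omega+\int_{-x}^0\omega\;=\;\int_{-1/2}^0\omega .$$
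By (\ref{first}) this says that $\rho(x)^{1+\alpha}+\rho(\frac12-x)^{1+\alpha}>1$. So $\rho(x)+\rho(\frac12-x)>1$, and integration gives $b>\frac12$. At $x=0$, (\ref{first}) reads
\begin{equation}\label{zero}
\frac b{1+k}=\int_0^{1/2}\rho(t)\rho(\tfrac12-t)\,dt .
\end{equation}
The integrand is at least $\rho(t)+\rho(\frac12-t)-1$, so the integral is at least $b-\frac12$. Altogether,
\begin{equation}\label{bounds}
\frac12<b\le\frac{1+\alpha}2,\qquad f(0)=\frac{\bar f(0)}b<2 .
\end{equation}
A density bounded by $M$ has variance at least $1/(12M^2)$. Hence $\sigma_\alpha^2>1/48$.

\emph{Continuity in $\alpha$.} Log-concavity gives $\rho(x)\le\rho(\frac12)^{2|x|}$ for $|x|\ge\frac12$, and $\rho(\frac12)\le b$. By (\ref{bounds}), the densities $f_\alpha$ have a common exponential envelope while $\alpha$ stays away from $1$. If $\alpha_n\to\alpha\in(0,1)$, a subsequence of $f_{\alpha_n}$ therefore converges almost everywhere to an even density solving (\ref{temper}). The equation makes this density positive, smooth and vanishing at infinity, so it is $f_\alpha$. Thus $\sigma_\alpha$ is continuous.

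\emph{The limit $\alpha\to0$.} For $\frac14<t\le\frac12$, restricting the integral in (\ref{zero}) to $(\frac12-t,t)$ gives $(2t-\frac12)\rho(t)^2\le1/(1+k)$, which tends to $0$. By the common envelope, the mass and the second moment of $f$ outside $[-\frac14,\frac14]$ tend to $0$. Since $f<2$, it converges in $L^1$ to the uniform density on that interval, and $\sigma_\alpha^2\to1/48$.

\emph{The limit $\alpha\to1$.} Let $F(x)=\sigma_\alpha f(\sigma_\alpha x)$, which has variance $1$. The variance bound above and (\ref{envelope}) give $1/12\le F(0)^2\le e/2$. So these densities have a common exponential envelope. Along a subsequence they converge to some $F_*\in\mathcal C$ of variance $1$. The convergence holds almost everywhere and, by log-concavity, at $0$. Let $\En=-\int F_*\log F_*$.

For $\alpha\ge\frac12$ we have $|F^\alpha-F|\le C(1-\alpha)F^{1/4}$. Dominated convergence then shows that, for continuous $\chi$ of polynomial growth,
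\begin{equation}\label{expand}
\frac1{1-\alpha}\int\chi\Big(\frac{F^\alpha}{\int F^\alpha}-F\Big)\longrightarrow-\int\chi\,F_*(\log F_*+\En).
\end{equation}
By (\ref{temper}), $F^\alpha/\int F^\alpha$ is the density of $\xi+U/\sigma_\alpha$, where $\xi$ has density $F$ and $U$ is independent and uniform on $(-\frac12,\frac12)$. The choice $\chi(x)=x^2$ shows that $1/\{12(1-\alpha)\sigma_\alpha^2\}$ has a finite limit $\gamma\ge0$. In particular $\sigma_\alpha\to\infty$. For smooth $\chi$ with compact support, a Taylor expansion in (\ref{expand}) then gives
\begin{equation}\label{ode}
\frac\gamma2F_*''=-F_*(\log F_*+\En)
\end{equation}
in the sense of distributions.

If $\gamma$ were $0$, then $F_*$ would be uniform and $\log F_*(0)+\En=0$. However,
$$\frac1b=F(0)^{1-\alpha}\int F^\alpha=1+(1-\alpha)\{\log F_*(0)+\En+o(1)\},$$
so (\ref{bounds}) implies $\log F_*(0)+\En\ge\frac12$. Hence $\gamma>0$, and (\ref{ode}) shows that $F_*$ is $C^2$.

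Let $\ell=\log F_*$ where $F_*>0$. Multiplying (\ref{ode}) by $F_*'$ and integrating from infinity gives $\gamma\ell'^2=1-2(\ell+\En)$. Equation (\ref{ode}) itself reads $\gamma(\ell''+\ell'^2)=-2(\ell+\En)$. So $\gamma\ell''=-1$. Being continuous, $F_*$ is a Gaussian density on the whole line, and $\gamma=1$ because its variance is $1$. The limit does not depend on the subsequence. With the intermediate value theorem, we have obtained the following.

\begin{theorem}\label{range}
The set of variances $\{\sigma_\alpha^2:0<\alpha<1\}$ is exactly $(1/48,\infty)$. As $\alpha\to0$, $f_\alpha$ tends in $L^1$ to the uniform density on $[-\frac14,\frac14]$. As $\alpha\to1$, $\sigma_\alpha f_\alpha(\sigma_\alpha\,\cdot)$ tends in $L^1$ to the standard normal density, and $12(1-\alpha)\sigma_\alpha^2\to1$.
\end{theorem}

Thus, for a univariate response with interior categories of width $\delta$ scored at their midpoints, an exact density satisfying (A) with standard deviation $\sigma$ exists if and only if $\delta<4\sqrt3\,\sigma$. For fine categories, $\alpha\approx\sigma^2/(\sigma^2+\delta^2/12)$, which is the ratio of the variances before and after Sheppard's term is added.

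\section{Conclusion}
For regression coefficients and a fixed error density satisfying (A), treating ordered categories as continuous is exact only when rounding amounts to raising the likelihood to a power. This happens for one family of densities, with independent errors and with bounded categories of equal width scored at their midpoints. In that case UACV and $\AIC_d$ are the criteria of the threshold model itself and can be read off the continuous fit. The Gaussian density is never exact, but it is the limit of exact densities as the categories become fine.

The models used for psychometric scores have ceilings, nonlinear transformations and correlated measurements. Each of these excludes exactness, so the distinction between the estimating and assessment losses cannot be removed there by a better choice of error density. We have not shown that $\sigma_\alpha$ is monotone, so Theorem \ref{range} does not assert that the variance determines $\alpha$.

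\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berestycki, H. and L. Nirenberg (1991). On the method of moving planes and the sliding method. \emph{Bol. Soc. Brasil. Mat.} 22, 1--37.
\item Commenges, D., C. Proust-Lima, C. Samieri, and B. Liquet (2012). A universal approximate cross-validation criterion and its asymptotic distribution. arXiv:1206.1753.
\item Duerinckx, M., C. Ley, and Y. Swan (2014). Maximum likelihood characterization of distributions. \emph{Bernoulli} 20, 775--802.
\item English, J. M. and R. L. Pego (2005). On the solitary wave pulse in a chain of beads. \emph{Proc. Amer. Math. Soc.} 133, 1763--1768.
\item Heitjan, D. F. (1989). Inference from grouped continuous data: a review. \emph{Statist. Sci.} 4, 164--179.
\item Herrmann, M. and K. Matthies (2020). A uniqueness result for a simple superlinear eigenvalue problem. arXiv:2004.00829.
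\item James, G. and D. Pelinovsky (2014). Gaussian solitary waves and compactons in Fermi--Pasta--Ulam lattices with Hertzian potentials. \emph{Proc. R. Soc. A} 470, 20130462.
\item Kalachev, G. and S. Sadov (2018). On maximizers of convolution operators in $L_p$ spaces. arXiv:1712.08836.
\item Lindley, D. V. (1950). Grouping corrections and maximum likelihood equations. \emph{Proc. Cambridge Philos. Soc.} 46, 106--110.
\item Lu, H. (2026). Uniqueness of extremizing pairs and convergence of alternating maximization for the critical Hardy--Littlewood--Sobolev inequality. arXiv:2611.08222.
\item Pearson, M. (1999). Extremals for a class of convolution operators. \emph{Houston J. Math.} 25, 43--54.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Proust-Lima, C., J.-F. Dartigues, and H. Jacqmin-Gadda (2011). Misuse of the linear mixed model when evaluating risk factors of cognitive decline. \emph{Amer. J. Epidemiol.} 174, 1077--1088.
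\item Schneeweiss, H., J. Komlos, and A. S. Ahmad (2010). Symmetric and asymmetric rounding: a review and some new results. \emph{AStA Adv. Stat. Anal.} 94, 247--271.
\end{list}

\end{document}
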